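# Sampled-Data Observers with Outliers: Exact Worst-Case Rate and Breakdown Point under Input-to-Output Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Ahmed-Ali and Giri showed that a continuous-time observer with an exponential Input-to-Output Stability estimate, coupled with an output predictor obeying a one-sided growth bound, remains stable under fast sampling. Their error bound depends on the largest measurement error. Under the same assumption, we construct finite-dimensional observers whose error bound is independent of the size of outliers occurring at unknown times. For any known family of outlier patterns and any family of sampling schedules of bounded density, we determine the supremum of the guaranteed convergence rates. If only a bound on the regular noise is known and the sampling intervals stay below an explicit threshold, each outlier costs at most a fixed factor. For periodic sampling with otherwise exact samples, this gives the breakdown point in closed form. Optimality holds against all estimators, in the worst case over the systems satisfying the assumption with given constants. The optimal observers can be very large. A version with one additional state tolerates a smaller, explicit fraction of outliers.

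## 1. Introduction

Measurements sent through a digital link are occasionally wrong by a large amount, because of sensor faults, transmission errors or tampering. Such outliers are harder to handle than lost samples. A large innovation may mean that the sample is false, but it may also mean that the estimate is poor. This paper studies how many false samples a globally convergent nonlinear observer can withstand.

Sampled-data observers are commonly obtained from continuous-time ones by holding the innovation [18], letting it decay between samples [1], or predicting the output [13]. Karafyllis, Ahmed-Ali and Giri [12] unified these designs. They proved an Input-to-Output Stability (IOS) estimate under a single hypothesis, Assumption (H) below, and a bound on the sampling period. Other bounds on the period follow from Lyapunov or matrix-inequality hypotheses [9,17]. Average conditions covering long gaps are known in networked control [6,10]. These results do not address samples that arrive but are arbitrarily wrong.

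A second line of work treats outliers directly. Stubborn observers [3] saturate the output injection at an adaptive level, which attenuates impulsive noise and preserves nominal convergence. For discrete-time linear systems, there are leave-one-out moving horizon estimators [2] and batch estimators whose error is independent of the outlier size [14]. The recent online scheme [20], also linear, has bounded error when its prior is accurate enough. For nonlinear systems, moving horizon estimation with robust losses is studied in [5] for noise in compact sets. Set-membership filters enclose the state when the number of outliers per window is bounded; see [19].

A third line, secure estimation, assumes that a fixed subset of the sensors is corrupted and relies on the others [7,15], including in the sampled-data case [11]. It does not apply when the only sensor is corrupted from time to time.

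To our knowledge, none of these works gives global exponential convergence under recurring, arbitrary outliers for a general nonlinear class, or the exact limit of such convergence. Under Assumption (H), we prove the following.

(i) For schedules of bounded density, the supremum of the noise in the estimate of [12] can be restricted to the samples outside any set from a known family. This works at every positive rate below an explicit value (Theorem 2.1). For a bounded number of outliers per window and schedules of bounded diameter, the value has a closed form (Corollary 2.2).

(ii) Suppose that the diameter of the schedule is below an explicit threshold and a bound on the regular noise is known. Then no information on the number or location of the outliers is needed: each one multiplies the error bound by a constant. With a larger constant, one scalar state added to the observer of [12] suffices (Theorem 2.3).

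(iii) The resulting rates cannot be improved by any estimator for the class of systems satisfying (H) with given constants (Theorem 2.4).

Several ingredients are borrowed. The predictor is that of [12,13]. The principle that one error costs two erasures comes from coding theory and underlies [7,15]. Selection among observers by their residuals appears in [15], and branching over hypotheses in multiple hypothesis tracking [16]. Our adaptive threshold is related to [3] and to zooming in quantized control [4]. The basic comparison argument is of Halanay type; see [8].

Section 2 states the results, Section 3 gives an example, Section 4 contains the proofs, and Section 5 discusses limitations.

**Notation:**

* $\Re_+=[0,+\infty)$, $r_+=\max(r,0)$, $|x|$ is the Euclidean norm and $x'$ the transpose. The cardinality of $P$ is $\#P$. A maximum over the empty set is $0$.
* A *schedule* is an increasing unbounded sequence $\pi=\{t_k\}$ with $t_0=0$. The family of schedules with $t_{k+1}-t_k\le T$ for all $k$ is $\Pi_T$.
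* A family of schedules has *bounded density* if, for some $J_0$, each member has at most $J_0$ points in every interval of length one.
* Inputs are measurable and locally bounded. Signals with jumps are right-continuous, and $w(t^-)$ is the left limit.

## 2. Main Results

Consider a forward complete system with sampled measurements:

$$\dot x=f(x,u),\qquad x(0)=x_0\in\Re^n,\quad u\in U\subseteq\Re^m, \tag{2.1}$$

$$y_k=h(x(t_k))+\xi_k\in\Re^p. \tag{2.2}$$

Between samples we use the equations of [12]:

$$\dot z=f(z,u)+g(z,w,u)(w-h(z)),\qquad z(0)=z_0, \tag{2.3}$$

$$\dot w=\nabla h(z)f(z,u)-K(z,w,u)(w-h(z)),\qquad w(0^-)=w_0. \tag{2.4}$$

The map $h$ is smooth. The maps $f,g,K$ are continuous, and on bounded sets they are bounded and Lipschitz in the arguments other than $u$. The state $z$ never jumps. Sample $k$ is *accepted* if $w(t_k)=y_k$ and *discarded* if $w(t_k)=w(t_k^-)$. Its innovation is $r_k=y_k-w(t_k^-)$.

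**(H)** *There are continuous $V,W:\Re^n\times\Re^n\to\Re_+$, a function $\alpha\in K_\infty$ and constants $\omega>0$, $\gamma,L\ge0$, $q\in\Re$ such that, for all $z,x,w$ and $u\in U$,*

$$\alpha(|z-x|)\le V(z,x), \tag{2.5}$$

$$(w-h(x))'\big(\nabla h(z)f(z,u)-\nabla h(x)f(x,u)-K(z,w,u)(w-h(z))\big)\le LV(z,x)+q|w-h(x)|^2. \tag{2.6}$$

*Moreover, for all $x_0,z_0$ and all inputs $u,w$, the solution of (2.1), (2.3) exists on $\Re_+$ and*

$$V(z(t),x(t))\le e^{-\omega t}W(z_0,x_0)+\gamma\sup_{0\le s\le t}e^{-\omega(t-s)}|w(s)-h(x(s))|^2. \tag{2.7}$$

Theorem 2.1 of [12] concerns the observer that accepts every sample. If (H) holds, $\pi\in\Pi_T$, $\sigma\in(0,\omega]$ and

$$2\gamma L\int_0^Te^{(2q+\sigma)s}ds<1, \tag{2.8}$$

it bounds $V$ by a multiple of $e^{-\sigma t}W(z_0,x_0)+\max_{t_k\le t}|\xi_k|^2$.

Define

$$a=2q+\omega,\qquad b=2\gamma L,\qquad \mu=a+b,\qquad \tau=\int_0^1\frac{dr}{ar+b}. \tag{2.9}$$

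**We assume throughout that $b>0$ and $\mu>0$**, which can always be arranged by increasing $\gamma$ and $L$. Thus $\tau=a^{-1}\ln(\mu/b)$, or $\tau=1/b$ if $a=0$. We also set

$$W_0=W(z_0,x_0)+|w_0-h(x_0)|^2 .$$

The last term appears because the first sample may be an outlier. For $w_0=y_0$ it equals $|\xi_0|^2$.

For a locally finite set $S\subset\Re_+$, let $\Lambda_S(s,t)$ be the Lebesgue measure of $[s,t]\setminus(S+[0,\tau])$. This is the time during which no sample from $S$ is more recent than $\tau$.

The observers use a small parameter $\eta\in(0,1)$ and the constants

$$\hat b=(1+\eta)b,\qquad\hat\mu=a+\hat b,\qquad \hat\tau=\int_\eta^1\frac{dr}{ar+\hat b}<\tau,\qquad \hat\sigma=\omega-\hat\mu(1-\hat\tau/T)_+ .$$

Note that $(\hat\mu,\hat\tau)\to(\mu,\tau)$ as $\eta\to0$. We write $\hat\Lambda$ for $\Lambda$ with $\hat\tau$ in place of $\tau$. The parameters $\delta\ge0$ and $\sigma,c,\bar G>0$ below are specified in the theorems.

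**1) The gated observer.** The estimate is $\hat x=z$. Put $\beta=e^{\hat\mu\hat\tau}$ and add one scalar state $G$, with $G(0^-)=\max(\bar G,\delta^2/\eta)$. At $t_k$, let $G^-=G(t_k^-)$ and $A_k=|r_k|^2/(1+\sqrt\eta)^2$.

* If $A_k\le\beta G^-$, accept the sample and set $G(t_k)=\max(G^-,A_k)^2/G^-$.
* Otherwise, discard it and set $G(t_k)=\beta^2G^-$.

On $[t_k,t_{k+1})$, set $G(t)=\max(\delta^2/\eta,\,e^{-\sigma(t-t_k)}G(t_k))$.

**2) The observer bank.** Divide time into blocks $[s,s+H)$ with $s=iH$, $i=0,1,\dots$. For $t$ in a block, let $\pi_t=\pi\cap[s,t]$. For each $P\subseteq\pi_t$, the *branch* $(z^P,w^P)$ starts from a common state at $s^-$ and follows (2.3), (2.4). It discards the samples in $P$ and accepts the others. With $\hat\Lambda(P,t)=\hat\Lambda_{\pi_t\setminus P}(s,t)$, its score is

$$A^P(t)=\max_{t_k\in\pi_t\setminus P}|r_k^P|^2\exp\big(\omega(t_k-s)-\hat\mu\hat\Lambda(P,t_k)\big). \tag{2.10}$$

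The estimate is $\hat x(t)=z^P(t)$, where $P$ is selected by one of two rules, with ties broken in a fixed way.

* **(R1)** Given a family $\mathcal B$ of subsets of $\Re_+$, minimize $A^P(t)$ over the sets $P=B\cap\pi_t$, $B\in\mathcal B$.
* **(R2)** Minimize $Q^P(t)=\max(G_i,A^P(t))\,e^{c\#P/2}$ over all $P\subseteq\pi_t$. Here
$$\delta_H=\eta^{-1}e^{\omega H}\delta^2,\qquad G_0=\max(\bar G,\delta_H),\qquad G_{i+1}=\max(\delta_H,\,e^{-\hat\sigma H}Q_i^2/G_i),$$
and $Q_i$ is the minimum of $Q^P$ at the end of block $i$.

The branch selected at the end of a block supplies the common state for the next block. If a block contains at most $J$ samples, there are at most $2^J$ branches, so the observer is finite-dimensional. It is also causal.

A schedule in $\Pi_T$ can be *thinned* online. Fix $T'>T$, keep $t_0$, and keep a later sample only if $T'-T$ time units have elapsed since the last one kept. The thinned schedules belong to $\Pi_{T'}$ and have bounded density.

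For nonempty families $\Pi$ of schedules and $\mathcal B$ of subsets of $\Re_+$, define

$$\lambda(\Pi,\mathcal B)=\limsup_{\ell\to\infty}\frac1\ell\sup\big\{\Lambda_{\pi\setminus(B\cup B')}(s,s+\ell):\ s\ge0,\ \pi\in\Pi,\ B,B'\in\mathcal B\big\}.$$

**Theorem 2.1:** *Suppose that (H) holds, $\Pi$ has bounded density and $0<\sigma<\omega-\mu\lambda(\Pi,\mathcal B)$. Then there are $\eta,H,\Omega$ such that the bank with rule (R1) satisfies*

$$V(\hat x(t),x(t))\le\Omega\max\Big\{W_0e^{-\sigma t},\ \max_{t_k\le t,\ t_k\notin B}|\xi_k|^2e^{-\sigma(t-t_k)}\Big\} \tag{2.11}$$

*for all initial conditions, inputs and noise sequences, all $\pi\in\Pi$, all $B\in\mathcal B$ and all $t\ge0$.*

The observer knows $\mathcal B$ but not $B$, and the errors at the times in $B$ do not appear in (2.11). The sampling intervals need not satisfy (2.8).

**Corollary 2.2:** *Suppose that (H) holds. Let $T>0$, let $d\ge0$ and $N>2d$ be integers, and let $\mathcal B_{d,N}$ consist of the sets with at most $d$ points in each interval $[t,t+NT)$. Then $\omega-\mu\lambda(\Pi_T,\mathcal B_{d,N})$ equals*

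$$\sigma_{d,N}(T)=\omega-\mu\,\frac{((2d+1)T-\tau)_++(N-2d-1)(T-\tau)_+}{NT}. \tag{2.12}$$

*For $0<\sigma<\sigma_{d,N}(T)$, a bank preceded by thinning satisfies (2.11) for all $\pi\in\Pi_T$ and $B\in\mathcal B_{d,N}$. If $\sigma\in(0,\omega)$ satisfies (2.8), then for every $d$ we have $\sigma<\sigma_{d,N}(T)$ for all large $N$.*

Thus every rate $\sigma<\omega$ certified in [12] survives recurring bursts of outliers of any prescribed length, provided that the bursts are far enough apart.

The next result puts no restriction on the noise. Let

$$\nu(s,t)=\#\{k:\ t_k\in[s,t],\ |\xi_k|>\delta\},$$

$$\sigma_0(T)=\omega-\mu(1-\tau/T)_+,\qquad c_0(T)=2\mu\min(T,\tau).$$

**Theorem 2.3:** *Suppose that (H) holds, $0<\sigma<\sigma_0(T)$ and $c>c_0(T)$. Then the bank with rule (R2), preceded by thinning, can be tuned so that, for some $\Omega$,*

$$V(\hat x(t),x(t))\le\Omega\max\Big\{\Big(\bar G+\frac{W_0^2}{\bar G}\Big)e^{-\sigma t+c\nu(0,t)},\ \delta^2\sup_{0\le s\le t}e^{-\sigma(t-s)+c\nu(s,t)}\Big\} \tag{2.13}$$

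*for all design parameters $\delta\ge0$, $\bar G>0$, all initial conditions, inputs and noise sequences, all $\pi\in\Pi_T$ and all $t\ge0$. If $c>2\mu\tau+\ln16$, the gated observer with sufficiently small $\eta$ has the same property.*

Take $t_k=kT$ and $\delta=0$, and suppose that the corrupted indices have upper density at most $\rho$. Bursts of unbounded length are allowed. If $\sigma_0(T)>0$, then (2.13) gives exponential decay of $V$ at any positive rate below

$$\sigma_\rho(T)=\sigma_0(T)-\frac{\rho\,c_0(T)}T=\omega-\mu+\mu(1-2\rho)\min(1,\tau/T). \tag{2.14}$$

In the converse result, an *estimator* is any map from $(z_0,w_0,u,\pi,(y_k))$ to a signal $\hat x$. It need not be causal or finite-dimensional.

**Theorem 2.4:** *For all $\omega,\gamma,L>0$ and $q\in\Re$ with $\mu>0$, there is a planar single-output system, linear in the state, that satisfies (H) with these constants and has the following properties.*

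*(a) For any $\Pi$ and $\mathcal B$, if an estimator satisfies the conclusion (2.11) of Theorem 2.1 with some $\Omega,\sigma>0$, then $\sigma\le\omega-\mu\lambda(\Pi,\mathcal B)$.*

*(b) Let $t_k=kT$, $\rho\in[0,1/2]$ and $\sigma>\sigma_\rho(T)$. There are a bounded input, two solutions $x,\tilde x$ and one sequence $(y_k)$ that agrees with the output of each solution outside a set of indices of density at most $\rho$, while $\limsup_{t\to\infty}e^{\sigma t}|x(t)-\tilde x(t)|^2=\infty$.*

Suppose that $q+\gamma L>0$, that is, $\mu>\omega$. Then $\sigma_0(T)>0$ exactly when $T<T^*$, and $\sigma_\rho(T)>0$ exactly when $\rho<\rho^*(T)$, where

$$T^*=\frac{\mu\tau}{\mu-\omega},\qquad \rho^*(T)=\frac12\Big(1-\frac{\max(T,\tau)}{T^*}\Big). \tag{2.15}$$

For periodic sampling with $T<T^*$ and otherwise exact samples, $\rho^*(T)$ is therefore the **breakdown point** of the class. Below it, Theorem 2.3 gives exponential decay of $V$ for every system satisfying (H). Above it, Theorem 2.4(b) with $\sigma=0$ gives a system for which no estimator keeps the error bounded.

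## 3. Illustrative Example

The system

$$\dot x_1=-x_1^3+x_2+u,\qquad \dot x_2=10(x_1-x_2),\qquad h(x)=x_1$$

has a single sensor, is not globally Lipschitz, and has three equilibria for $u=0$. With $g=(12,10)'$ and $K=w^2+wz_1+z_1^2$, equations (2.3), (2.4) become

$$\dot z_1=-z_1^3+z_2+u+12(w-z_1),\qquad \dot z_2=10(w-z_2),\qquad \dot w=-w^3+z_2+u.$$

Let $e=z-x$, $\varepsilon=w-x_1$ and $V=W=\max(e_1^2,e_2^2)$. A tilde denotes multiplication by $\exp(5t)$. Then

$$\dot{\tilde e}_2=5(2\tilde\varepsilon-\tilde e_2),\qquad \dot{\tilde e}_1=-(7+z_1^2+z_1x_1+x_1^2)\tilde e_1+\tilde e_2+12\tilde\varepsilon .$$

Hence $|\tilde e_2(t)|$, and then $|\tilde e_1(t)|$, are at most $\max(\sqrt{V(z_0,x_0)},\,2\sup_{[0,t]}|\tilde\varepsilon|)$. Also $\varepsilon(e_2-w^3+x_1^3)\le\varepsilon^2+V/4$. So (H) holds with $\omega=10$, $\gamma=4$, $L=1/4$ and $q=1$, which gives $\mu=14$ and $\tau=(\ln7)/12\approx0.162$.

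With these constants, which have not been optimized, (2.8) requires $T<(\ln2)/2\approx0.347$, whereas $T^*\approx0.568$. For periodic sampling with otherwise exact samples, global exponential convergence is guaranteed in the following cases.

| Period | Observer | Outliers of arbitrary size |
|---|---|---|
| $T=0.3$ | gated (four states) | any upper density up to 14.6% |
| $T=0.3$ | bank, (R1) | one in every five samples |
| $T=0.3$ | bank, (R2) | any upper density up to 23.5% |
| $T\le0.162$ | bank, (R2) | any upper density up to 35.7% |

The estimate of [12] does not give convergence in any of these cases.

## 4. Proofs of Main Results

A *run* is a solution of (2.3), (2.4) starting at time $0$, in which $w$ may make finitely many arbitrary jumps on each bounded interval. Along a run put $\varepsilon=w-h(x)$ and

$$R(t)=e^{\omega t}|\varepsilon(t)|^2,\qquad M(t)=\max\Big\{\frac{W(z_0,x_0)}{\eta\gamma},\,R(0^-),\,\sup_{[0,t]}R\Big\},\qquad E(t)=e^{-\omega t}M(t).$$

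At $0^-$ the supremum is omitted, so $E(0^-)\le\max(1,(\eta\gamma)^{-1})W_0$. Inequalities (2.7) and (2.6) give

$$V(z(t),x(t))\le(1+\eta)\gamma E(t),\qquad \dot R\le aR+\hat bM\ \text{ a.e.} \tag{4.1}$$

**Lemma 4.1:** *Consider a run on $[0,t]$. Let $s\in[0,t]$, $D\ge0$, let $S\subset[s,t]$ be finite, and put*

$$Z(\theta)=D\exp\big(-\omega(\theta-s)+\hat\mu\hat\Lambda_S(s,\theta)\big).$$

*Assume that:*

1. *$E(s^-)\le D$;*
2. *$|\varepsilon(\theta)|^2\le\eta Z(\theta)$ for $\theta\in S$;*
3. *$w$ has at most $j$ jumps in $[s,t]\setminus S$, each with $|w(\theta)-w(\theta^-)|^2\le\eta Z(\theta)$.*

*Then $E\le(1+j)^2Z$ on $[s,t]$, and the same holds for left limits. If $E(s)\le D$, a jump at $s$ may be ignored in condition 3.*

**Proof:** Define $\chi:[s,t]\to[\eta,1]$ as follows. It starts from $\chi(s^-)=1$ and is reset to $\eta$ on $S$. It obeys $\dot\chi=a\chi+\hat b$ until it reaches $1$, and then stays there until the next reset. Passing from $\eta$ to $1$ takes time $\hat\tau$.

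The function $\bar Z(\theta)=e^{\omega\theta}Z(\theta)$ is therefore constant while $\chi<1$ and grows at rate $\hat\mu$ while $\chi=1$. In both cases, $Y=\chi\bar Z$ satisfies

$$\dot Y=aY+\hat b\bar Z,\qquad \eta\bar Z\le Y\le\bar Z.$$

Let $k(\theta)-1$ be the number of jumps from condition 3 in $[s,\theta]$. We claim that

$$R\le k^2Y,\qquad M\le k^2\bar Z. \tag{4.2}$$

This holds at $s^-$. If $E(s)\le D$, it also holds at $s$ with $k=1$.

At a point of $S$ we have $R\le\eta\bar Z=Y$. At any other jump, $\sqrt R$ increases by at most $\sqrt{\eta\bar Z}\le\sqrt Y$, while $k$ increases by one. Since $M(\theta)=\max(M(\theta^-),R(\theta))$, both events preserve (4.2).

Between events, starting at $\theta_0$, put $\Delta(\theta)=\max_{[\theta_0,\theta]}(R-k^2Y)_+$. Since $Y\le\bar Z$ and $\bar Z$ is nondecreasing, $M\le k^2\bar Z+\Delta$. By (4.1),

$$\frac{d}{d\theta}(R-k^2Y)\le a(R-k^2Y)+\hat b\Delta .$$

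Thus $\Delta(\theta)\le\hat be^{|a|t}\int_{\theta_0}^\theta\Delta$, and Gronwall's lemma gives $\Delta=0$. This proves (4.2). ◁

With $S=\emptyset$, the lemma bounds $E$ on any bounded interval without jumps. By (4.1), (2.5) and forward completeness, $z$ and $w$ are then bounded as well. Hence all the observers of Section 2 are defined on $\Re_+$.

A branch of the bank, preceded by the branches selected at the ends of the earlier blocks, is a run. We denote its function $E$ by $E^P$, and the common value at $(iH)^-$ by $E_i$. The next lemma treats each accepted outlier as a lost sample plus a jump of $w$. The size of that jump is an innovation, which the observer knows.

**Lemma 4.2:** *Let $t$ belong to the block starting at $s=iH$, with $\#\pi_t\le J$. Let $F\subseteq\pi_t$ and $D\ge E_i$ satisfy $|\xi_k|^2\le\eta e^{-\omega H}D$ for all $t_k\in\pi_t\setminus F$. Then $A^F(t)\le4D$, and for every $P\subseteq\pi_t$,*

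$$E^P(t)\le\eta^{-1}(1+J)^2\max(D,A^P(t))\exp\big(-\omega(t-s)+\hat\mu\hat\Lambda(P\cup F,t)\big). \tag{4.3}$$

**Proof:** Apply Lemma 4.1 to branch $F$, with $S=\pi_t\setminus F$ and $j=0$. Condition 2 holds because $\varepsilon(t_k)=\xi_k$ on $S$ and $Z\ge e^{-\omega H}D$. For $t_k\in S$ we obtain

$$|r_k^F|\le|\xi_k|+|\varepsilon(t_k^-)|\le2\sqrt{Z(t_k)}.$$

By (2.10), this means $A^F(t)\le4D$.

For branch $P$, take $S=\pi_t\setminus(P\cup F)$ and replace $D$ by $\eta^{-1}\max(D,A^P(t))$. Conditions 1 and 2 hold as before. The remaining jumps occur on $F\setminus P$ and equal $r_k^P$. They satisfy condition 3 by (2.10), because $\hat\Lambda(P,\cdot)\le\hat\Lambda(P\cup F,\cdot)$. ◁

**Proof of Theorem 2.1:** Write $\lambda=\lambda(\Pi,\mathcal B)$ and $J=J_0(H+1)$. Choose $\eta$ so small that $\lambda_1=\lambda+\eta+J_0(\tau-\hat\tau)$ satisfies $\omega-\hat\mu\lambda_1>\sigma$.

Fix $B\in\mathcal B$. For $t$ in block $i$, apply Lemma 4.2 with $F=B\cap\pi_t$ and

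$$D(t)=\max\Big\{E_i,\ \eta^{-1}e^{\omega H}\max_{t_k\in\pi_t\setminus B}|\xi_k|^2\Big\}.$$

The selected set has the form $P=B'\cap\pi_t$ with $B'\in\mathcal B$. Since $F$ is a competitor in (R1), $A^P(t)\le4D(t)$.

Ignoring the samples before $s$ increases $\Lambda$ by at most $\tau$. Replacing $\tau$ by $\hat\tau$ increases it by at most $\tau-\hat\tau$ per sample. Thus, for all large $H$, uniformly in $\pi,B,B',i$,

$$\hat\Lambda(P\cup F,t)\le\Lambda_{\pi\setminus(B\cup B')}(s,s+H)+\tau+J(\tau-\hat\tau)\le\lambda_1H+(1+J_0)\tau .$$

By (4.3),

$$E^P(t)\le C_He^{\hat\mu\lambda_1H-\omega(t-s)}D(t),\qquad C_H=4\eta^{-1}(1+J)^2e^{\hat\mu(1+J_0)\tau}. \tag{4.4}$$

The constant $C_H$ grows only polynomially in $H$. Fix $H$ so large that also $C_He^{(\hat\mu\lambda_1-\omega)H}\le e^{-\sigma H}$. Letting $t$ tend to the end of the block gives $E_{i+1}\le e^{-\sigma H}D((s+H)^-)$. By induction,

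$$E_i\le\max\Big\{e^{-\sigma iH}E_0,\ \eta^{-1}e^{\omega H}\max_{t_k<iH,\ t_k\notin B}|\xi_k|^2e^{-\sigma(iH-t_k)}\Big\}.$$

Substituting this into (4.4), and using $t-iH<H$ and (4.1), gives (2.11). ◁

**Proof of Corollary 2.2:** Put $\varphi(\ell)=(\ell-\tau)_+$. Let $T'\ge T$ satisfy $2dT'<NT$, and let $\pi\in\Pi_{T'}$, $B,B'\in\mathcal B_{d,N}$ and $S=\pi\setminus(B\cup B')$.

Any $2d+1$ consecutive samples lie in one interval $[t,t+NT)$, so one of them belongs to $S$. A gap of $S$ therefore contains $j\le2d$ removed samples and has length $\ell\le(j+1)T'$. It contributes $\varphi(\ell)$ to $\Lambda_S$.

The convex function $\varphi(\ell)-\ell\varphi(T')/T'$ vanishes at $0$ and $T'$. At $(2d+1)T'$ its value is $\psi=\varphi((2d+1)T')-(2d+1)\varphi(T')\ge0$. Hence

$$\varphi(\ell)\le\ell\,\frac{\varphi(T')}{T'}+\frac{j\psi}{2d},$$

with the last term omitted when $d=0$. There are at most $2d$ removed samples per window, and the gaps are bounded. Summing over gaps yields

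$$\lambda(\Pi_{T'},\mathcal B_{d,N})\le\frac{\varphi(T')}{T'}+\frac{\psi}{NT}. \tag{4.5}$$

For $T'=T$, the right side is the fraction in (2.12). It is attained by $t_k=kT$ and

$$B=\{kT:\ k\bmod N\in\{1,\dots,d\}\},\qquad B'=\{kT:\ k\bmod N\in\{d+1,\dots,2d\}\}. \tag{4.6}$$

The right side of (4.5) is continuous in $T'$. So Theorem 2.1 applies to the thinned schedules when $T'$ is close to $T$.

Since $\sigma_{d,N}(T)\to\sigma_0=\sigma_0(T)$ as $N\to\infty$, it remains to show that (2.8) and $\sigma<\omega$ imply $\sigma<\sigma_0$. If $T\le\tau$, then $\sigma_0=\omega$. Let $T>\tau$. The solution of $\dot Y=aY+be^{\mu\varphi(t)}$, $Y(0)=0$, equals $e^{\mu\varphi(t)}$ for $t\ge\tau$. By convexity, $\mu\varphi(t)\le(\omega-\sigma_0)t$ on $[0,T]$, with equality at $T$. Hence

$$1=e^{-(\omega-\sigma_0)T}\,b\int_0^Te^{a(T-t)+\mu\varphi(t)}dt\le b\int_0^Te^{(2q+\sigma_0)s}ds .$$

Comparison with (2.8) gives $\sigma<\sigma_0$. ◁

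**Proof of Theorem 2.3:** Both parts use the quantity

$$\Phi=\frac{\max(E,G)^2}{G}=\max\Big(G,\frac{E^2}G\Big)\ge E,$$

and the elementary inequality

$$\max(D,A)\le\frac DG\max(G,A)\qquad\text{for }D\ge G>0,\ A\ge0. \tag{4.7}$$

Call sample $k$ *good* if $|\xi_k|\le\delta$, and *bad* otherwise.

*The bank.* The functions $\sigma_0,c_0$ are continuous, and thinning does not increase $\nu$. After replacing $T$ by a nearby $T'$, also in the definition of $\hat\sigma$, we may assume bounded density. Put $J=J_0(H+1)$. Choose $\eta$ so that $\hat\sigma>\sigma$ and $2\hat\mu\min(T,\hat\tau)\le c$.

For $P\subseteq\pi_t$, the points of $\pi_t\setminus P$ cut $[s,t]$ into intervals. An interval with $j$ points of $P$ in its interior has length $\ell\le(j+1)T$. Considering $T\le\hat\tau$ and $T>\hat\tau$ separately gives

$$(\ell-\hat\tau)_+\le(1-\hat\tau/T)_+\ell+j\min(T,\hat\tau).$$

Each interval contributes $(\ell-\hat\tau)_+$ to $\hat\Lambda(P,t)$, except that the first may contribute up to $\hat\tau$ more. Therefore

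$$-\omega(t-s)+\hat\mu\hat\Lambda(P,t)\le-\hat\sigma(t-s)+c\#P/2+\hat\mu\hat\tau. \tag{4.8}$$

In block $i$, let $F$ be the set of bad sampling times in $\pi_t$. Put $D=\max(E_i,G_i)$ and $\Phi_i=D^2/G_i$. Lemma 4.2 applies because $G_i\ge\delta_H$. The selected set $P$ and the value $Q=Q^P(t)$ thus satisfy

$$Q\le Q^F(t)\le4De^{c\#F/2}. \tag{4.9}$$

Let $C=4\eta^{-1}(1+J)^2e^{\hat\mu\hat\tau}$. From (4.3), (4.7), and (4.8) applied to $P\cup F$,

$$E^P(t)\le C\,\frac D{G_i}\,Q\,e^{c\#F/2-\hat\sigma(t-s)}\le4C\Phi_ie^{c\#F}. \tag{4.10}$$

At the end of the block, (4.9) gives

$$e^{-\hat\sigma H}Q_i^2/G_i\le16e^{-\hat\sigma H+c\#F}\Phi_i .$$

The first inequality in (4.10), together with $G_{i+1}\ge e^{-\hat\sigma H}Q_i^2/G_i$, gives

$$E_{i+1}^2/G_{i+1}\le C^2e^{-\hat\sigma H+c\#F}\Phi_i .$$

Since $C$ is polynomial in $H$, we can fix $H$ with $C^2e^{-\hat\sigma H}\le e^{-\sigma H}$. As $C\ge4$,

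$$\Phi_{i+1}\le\max\big(\delta_H,\ e^{-\sigma H+c\#F}\Phi_i\big),\qquad \Phi_0\le\max(\delta_H,\bar G,E_0^2/\bar G).$$

Iterating, and then using (4.10) and (4.1), proves (2.13).

*The gated observer.* Choose $\eta$ with $\hat\sigma\ge\sigma$ and $\beta^2(2+\sqrt\eta)^4\le e^c$. At a sampling time, write $G=G(t_k^-)$, $G^+=G(t_k)$, $A=A_k$, $D=\max(E(t_k^-),G)$ and $\Phi=D^2/G$. Let $c_k=0$ for a good sample and $c_k=c$ for a bad one. We claim that some $D^+$ satisfies

$$E(t)\le D^+e^{-\sigma(t-t_k)}\ \text{ on }[t_k,t_{k+1}),\qquad \max\big(G^+,(D^+)^2/G^+\big)\le e^{c_k}\Phi. \tag{4.11}$$

For $0\le\ell\le T$ we have $-\omega\ell+\hat\mu(\ell-\hat\tau)_+\le-\sigma\ell$, and hence $e^{(\hat\mu-\omega)\ell}\le\beta e^{-\sigma\ell}$. By Lemma 4.1 with $S=\emptyset$, any $D^+\ge\beta E(t_k)$ satisfies the first inequality in (4.11). If a good sample is accepted, so does $D^+=D$, by the lemma with $S=\{t_k\}$, since $\delta^2\le\eta D$. Moreover, a good sample has $|r_k|\le\delta+\sqrt D$, so that $A\le D$. There are three cases.

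1. *A good sample is accepted.* Take $D^+=D$. Since $A\le D$, we have $G\le G^+\le\Phi$, which gives (4.11).

2. *A sample is discarded.* Take $D^+=\beta D$. Then $(D^+)^2/G^+=\Phi$ and $G^+=\beta^2G\le e^c\Phi$. If the sample is good, then $\beta G<A\le D$, so $G^+\le\Phi$.

3. *A bad sample is accepted.* Here $|\varepsilon(t_k)|\le\sqrt D+(1+\sqrt\eta)\sqrt A$. By (4.7), we may take $D^+=\beta(2+\sqrt\eta)^2D\max(G,A)/G$. Then $(D^+)^2/G^+=\beta^2(2+\sqrt\eta)^4\Phi\le e^c\Phi$. Acceptance gives $G^+\le\beta^2G\le e^c\Phi$.

This proves (4.11). Since $G(t)\ge e^{-\sigma(t-t_k)}G^+$, it follows that

$$\Phi(t)\le\max\big(\delta^2/\eta,\ e^{-\sigma(t-t_k)+c_k}\Phi(t_k^-)\big)\qquad\text{on }[t_k,t_{k+1}).$$

Also $\Phi(0^-)\le\max(\delta^2/\eta,\bar G,E(0^-)^2/\bar G)$. Induction on $k$ and (4.1) give (2.13). ◁

**Proof of Theorem 2.4:**

*Step 1: the system.* Let $U=\Re_+\times\Re$ and $\vartheta=q-bu_2^2/2$. Consider

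$$\dot x_1=\vartheta x_1+bu_2x_2,\qquad \dot x_2=-\tfrac\omega2x_2+u_1(x_1-x_2),\qquad h(x)=x_1 .$$

Put $k(u)=1+|bu_2|+|\vartheta+\omega/2|$ and $e=z-x$, and take

$$g=(\vartheta+\omega/2+k(u),\ u_1)',\qquad K=-\vartheta,\qquad V=W=\gamma\max(e_1^2/4,\,e_2^2).$$

Inequality (2.5) is clear. The left side of (2.6) equals

$$\varepsilon(\vartheta\varepsilon+bu_2e_2)\le q\varepsilon^2+be_2^2/2\le q\varepsilon^2+LV .$$

With a tilde denoting multiplication by $\exp(\omega t/2)$, we have

$$\dot{\tilde e}_2=u_1(\tilde\varepsilon-\tilde e_2),\qquad \dot{\tilde e}_1=k(u)(v-\tilde e_1),\qquad v=\tilde\varepsilon+\frac{bu_2\tilde e_2+(\vartheta+\omega/2)\tilde\varepsilon}{k(u)} .$$

Since $u_1,k(u)\ge0$, it follows that $|\tilde e_2(t)|\le\max(|e_2(0)|,\sup_{[0,t]}|\tilde\varepsilon|)$ and $|\tilde e_1(t)|\le\max(|e_1(0)|,\sup_{[0,t]}|v|)$. As $|v|\le2\max(|\tilde e_2|,|\tilde\varepsilon|)$, estimate (2.7) holds. Thus (H) is satisfied.

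*Step 2: growth hidden between two samples.* The variable $X=\exp(\omega t/2)x$ obeys

$$\dot X_1=\tfrac12(a-bu_2^2)X_1+bu_2X_2,\qquad \dot X_2=u_1(X_1-X_2).$$

Fix $\kappa>0$. For $\zeta,t_*\in(0,1)$, put

$$\mu_\zeta=a+b\zeta^2,\qquad \tau'=2t_*+\int_0^{\zeta^{-2}}\frac{dr}{ar+b}.$$

Choose $\zeta$ close to $1$ and $t_*$ small, so that $\mu_\zeta>0$, $ar+b>0$ on $[0,\zeta^{-2}]$, and

$$\mu-\mu_\zeta+\mu(\tau'-\tau)/\tau\le\kappa. \tag{4.12}$$

We use four motions. By linearity, each input acts in the same way on multiples of the indicated states.

* *Start.* From $X=(0,1)$, apply $u=(0,1)$ for a fixed time, at most $t_*$, after which $0<X_1<1$. Then apply $u=(0,1/X_1)$, which gives $\frac d{dt}X_1^2=aX_1^2+b$. The state $(1/\zeta,1)$ is reached within total time $\tau'-t_*$.
* *Growth.* The constant input $u=\big(\zeta\mu_\zeta/(2-2\zeta),\ \zeta\big)$ produces the solution $X(t)=e^{\mu_\zeta t/2}(1/\zeta,1)$.
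* *Return.* From $(1/\zeta,1)$, apply $u=(0,-\bar u)$, where $b\bar u^2\ge a$ and $b\bar u\ge1/(\zeta t_*)$. Then $\dot X_1\le-b\bar u$ while $X_1\ge0$, so $(0,1)$ is reached within time $t_*$.
* *Wait.* The input $u=0$ keeps $X=(0,1)$ fixed.

Consider an interval of length $\ell$. If $\ell\le\tau'$, wait throughout. Otherwise start, grow for time $\ell-\tau'$, return, and wait. The inputs lie in a compact set independent of $\ell$, and $X_1$ vanishes at both ends. By (4.12), $X_2^2$ is multiplied by

$$e^{\mu_\zeta(\ell-\tau')_+}\ge e^{\mu(\ell-\tau)_+-\kappa\ell}. \tag{4.13}$$

*Step 3: proof of (a).* Write $\lambda=\lambda(\Pi,\mathcal B)$. It suffices to show $\sigma\le\omega-\mu\lambda+\kappa$. If $\sigma\le\omega-\mu_\zeta$, this follows from (4.12) and $\lambda\le1$. Assume therefore that $\sigma>\omega-\mu_\zeta$.

Fix $\pi\in\Pi$, $B,B'\in\mathcal B$, $s\ge0$ and $\ell>1$, and let $S=\pi\setminus(B\cup B')$. Construct an input and a solution as follows.

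* On $[0,s]$, use the growth motion, scaled so that $x(s)=(1/\zeta,1)$.
* On $[s,s+1]$, return and wait.
* On each interval into which $S$ cuts $[s+1,s+\ell]$, use Step 2. Afterwards, wait.

Then $x_1=0$ on $S\cap[s+1,\infty)$, and (4.13) gives

$$x_2(s+\ell)^2\ge\exp\big(-(\omega+\kappa)\ell+\mu(\Lambda_S(s,s+\ell)-\tau-1)\big). \tag{4.14}$$

Because $\sigma>\omega-\mu_\zeta$, and $|x|$ does not increase on $[s,s+1]$,

$$|x(t)|^2e^{-\sigma(s-t)}\le e^\sigma(1+\zeta^{-2})\qquad\text{for }0\le t\le s+1. \tag{4.15}$$

Give the estimator this input, $z_0=0$, $w_0=0$ and the data

$$y_k=x_1(t_k)\ \text{ for }t_k\in B,\qquad y_k=0\ \text{ otherwise}. \tag{4.16}$$

These data are produced by the zero solution, with $W_0=0$ and no noise outside $B$. So (2.11) forces $\hat x\equiv0$.

The same data are produced by $x$. Outside $B'$, the corresponding noise vanishes except on $S\cap[0,s+1)$, where it equals $-x_1(t_k)$. Applying (2.11) with $B'$ and using (4.15) yields $x_2(s+\ell)^2\le C_1e^{-\sigma\ell}$. Together with (4.14), this gives

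$$\mu\Lambda_S(s,s+\ell)\le(\omega+\kappa-\sigma)\ell+C_2,$$

where $C_1,C_2$ are independent of $\pi,B,B',s,\ell$. Take the supremum, divide by $\ell$ and let $\ell\to\infty$.

*Step 4: proof of (b).* For $\rho=0$ take $d=0$. Otherwise take $d=\lceil\rho N\rceil-1$. Then $N>2d$, $d/N\le\rho$, and $\sigma_{d,N}(T)\to\sigma_\rho(T)$ as $N\to\infty$. Fix $N$ and $\kappa$ with $\sigma_{d,N}(T)+\kappa<\sigma$.

Let $B,B'$ be as in (4.6). Starting from $x(0)=(0,1)$, apply Step 2 on every gap of $\pi\setminus(B\cup B')$. The input is bounded, and by (4.13),

$$x_2(iNT)^2\ge\exp\big(-(\sigma_{d,N}(T)+\kappa)\,iNT\big),\qquad i=0,1,\dots$$

The data (4.16) agree with the output of $\tilde x\equiv0$ outside $B$, and with that of $x$ outside $B'$. Both sets have density $d/N\le\rho$. ◁

## 5. Concluding Remarks

Assumption (H), introduced in [12] to handle bounded noise, also permits the complete rejection of outliers. Its four constants determine the best worst-case rate and, when $q+\gamma L>0$ and $T<T^*$, the breakdown point (2.15) for periodic sampling.

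The optimality concerns the class, and a particular plant may tolerate more. We have not optimized $\Omega$ or treated the endpoint rates; in particular, the case $\sigma=\omega$ of [12] is not recovered. The bank has exponentially many branches in the block length, so it establishes what is possible rather than providing a practical design. The gated observer is easy to implement, and for $T\ge\tau$ its threshold for $c$ exceeds $c_0(T)$ by only $\ln16$. However, the fraction of outliers that we guarantee for it tends to zero with $T$. Whether a low-order observer can attain (2.15) remains open.
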